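# A short proof of the Alberink–Bentkus concentration bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbb T$ be an integrable function of independent random variables whose linear part has variance $0<s^2<\infty$. Alberink and Bentkus (1999) showed that the concentration function of $\mathbb T$ satisfies $Q(\mathbb T/s,\lambda)\le c\max\{\lambda,\beta/s^3,\Delta^2/s^2\}$. Here $\beta$ is the sum of the absolute third moments of the linear terms, and $\Delta^2$ is the sum of the mean squares of the second order differences. We give a one-page proof, without characteristic functions, which yields $c=6$. If the standard deviation of $\mathbb T$ is finite, it may replace $s$, with $c=8$. The proof combines a test function argument of Chen and Shao with an inequality for three real numbers.

*Key words and phrases:* Concentration function, Hoeffding decomposition, non-symmetric statistics, non-i.i.d. sampling, Stein's method.

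*A.M.S. classification:* 60E15, 62E20.

## 1 Introduction and results

Let $\mathbb T=\mathbb T(X_1,\dots,X_n)$ be a real, measurable function of independent observations with values in any measurable space, and suppose that $\mathbb E|\mathbb T|<\infty$. The observations may have different laws, and $\mathbb T$ need not be symmetric. We study the concentration function

$$Q(\mathbb T,\lambda):=\sup_{a\in\mathbb R}\mathbb P(a\le \mathbb T\le a+\lambda),\qquad \lambda\ge0 .$$

Alberink and Bentkus (1999) bounded $Q$ in this generality, and the non-linear part of $\mathbb T$ enters their bound only through a mean square. Their proof estimates an integral of the characteristic function of $\mathbb T$. It cuts the range of integration into several pieces. On all but the first, it selects a random subsample, regroups the Hoeffding decomposition accordingly, truncates a conditional variance and expands conditional characteristic functions. We know of no other proof of the full statement. Our aim is to give a short and elementary one.

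The closest earlier argument is that of Chen and Shao (2007). It belongs to the concentration inequality approach to Stein's method, for which see Ho and Chen (1978) and Chen and Shao (2001). Their Berry–Esseen bound for non-linear statistics implies a bound for $Q$, but with the *square root* of the mean square above. For normal approximation this root cannot be avoided, even for U-statistics; see Theorem 2 of Bentkus, Jing and Zhou (2009). Corrected normal approximations remove it for U-statistics of i.i.d. samples. This was shown by Alberink and Bentkus (2002) for order 2, and by Bentkus, Jing and Zhou (2009) for any fixed order, at the cost of a logarithmic factor. A different, combinatorial approach to almost linear functions of Bernoulli variables is due to Fox, Kwan and Sauermann (2019).

The results are stated below and proved in Section 2, which relies on no result from these papers. Section 3 treats two particular statistics and is not needed for the proofs.

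Write $\mathbb E_j$ for integration over $X_j$ with the other observations held fixed, and put $D_j:=\mathrm{Id}-\mathbb E_j$. The terms of the decomposition of Hoeffding (1948) are

$$T_A:=\Big(\prod_{j\in A}D_j\prod_{j\notin A}\mathbb E_j\Big)\mathbb T,\qquad A\subset\{1,\dots,n\}. \tag{1}$$

In particular $T_j:=T_{\{j\}}=\mathbb E(\mathbb T\mid X_j)-\mathbb E\mathbb T$. The linear part of $\mathbb T$ is $\mathbb T_1:=\sum_jT_j$, and we set

$$s^2:=\operatorname{var}\mathbb T_1=\sum_j\mathbb ET_j^2,\qquad \sigma^2:=\operatorname{var}\mathbb T .$$

For a symmetric statistic of an i.i.d. sample, let $\tilde\beta_3:=n^{3/2}\,\mathbb E|T_1|^3$ and $\tilde\Delta_2^2:=n^3\sum_{A\ni1,2}\mathbb ET_A^2$.

**Theorem 1.1.** *Let the sample be i.i.d., let $\mathbb T$ be symmetric, and let $0<s^2<\infty$. For every $\lambda\ge0$,*

$$Q(\mathbb T/s,\lambda)\le 6\max\{\lambda,\ \tilde\beta_3\,s^{-3}n^{-1/2},\ \tilde\Delta_2^2\,s^{-2}n^{-1}\}.$$

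*If $\sigma^2<\infty$, the same is true with $\sigma$ in place of $s$.*

This is Theorem 1.1 of Alberink and Bentkus (1999), where the constant is 850.

In the general case, let

$$\beta:=\sum_j\mathbb E|T_j|^3,\qquad \Delta^2:=\sum_{j<k}\ \sum_{A\ni j,k}\mathbb ET_A^2,\qquad \rho^2:=\sum_j\mathbb E(D_j\mathbb T-T_j)^2 .$$

The quantities $\beta$ and $\Delta^2$ are those of Alberink and Bentkus. The quantity $\rho^2$ is the sum of Efron and Stein (1981) for the non-linear part $\mathbb T-\mathbb T_1$.

**Theorem 1.2.** *Let the observations be independent and let $0<s^2<\infty$. For every $\lambda\ge0$,*

$$Q(\mathbb T/s,\lambda)\ \le\ \frac43\lambda+\frac{2\beta}{s^3}+\frac{8\Delta^2}{3s^2}\ \le\ 6\max\Big\{\lambda,\frac{\beta}{s^3},\frac{\Delta^2}{s^2}\Big\}. \tag{2}$$

*If $\sigma^2<\infty$, then also*

$$Q(\mathbb T/\sigma,\lambda)\ \le\ \frac43\lambda+\frac{2\beta}{\sigma^3}+\frac{4\Delta^2}{\sigma^2}\ \le\ 8\max\Big\{\lambda,\frac{\beta}{\sigma^3},\frac{\Delta^2}{\sigma^2}\Big\}, \tag{3}$$

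*and both bounds remain true when $\Delta^2$ is replaced by $\frac12\rho^2$, which is at most $\Delta^2$.*

This contains the main result of Alberink and Bentkus (1999), their Theorem 1.2, in which the constant is unspecified.

The test function $f$ and the sum $V$ used below, together with the estimates for the mean and variance of $V$, come from Chen and Shao (2007); see their (2.11) and (5.4)–(5.8). Their argument leads to the error $\sum_j\mathbb E|T_j(D_j\mathbb T-T_j)|$, which is bounded by $s\rho$. Our additional step is Lemma 2.2. It completes a square before expectations are taken, so that the error becomes $\rho^2$.

Throughout, $I\{\cdot\}$ denotes an indicator, and $|A|$ is the number of elements of $A$.

## 2 Proofs of the Theorems

### 2.1 The Hoeffding decomposition

We recall the standard facts. By Fubini's theorem the $\mathbb E_j$ are commuting projections, and in $L^2$ they are orthogonal projections. Expanding $\mathrm{Id}=\prod_j(D_j+\mathbb E_j)$ gives $\mathbb T=\sum_AT_A$. By (1), we have $\mathbb E_jT_A=0$ for $j\in A$, and $\mathbb E_jT_A=T_A$ for $j\notin A$. Hence

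$$D_j\mathbb T=\sum_{A\ni j}T_A. \tag{4}$$

If $\mathbb E\mathbb T^2<\infty$, the $T_A$ are pairwise orthogonal. Indeed, for $j\in A\setminus B$, the term $T_A$ lies in the kernel of $\mathbb E_j$ and $T_B$ lies in its range.

**Lemma 2.1.** *If $\mathbb E\mathbb T^2<\infty$, then $0\le2(\sigma^2-s^2)\le\rho^2\le2\Delta^2$.*

*Proof of Lemma 2.1.* By (4), orthogonality and the definition of $\Delta^2$,

$$\sigma^2-s^2=\sum_{|A|\ge2}\mathbb ET_A^2,\qquad \rho^2=\sum_{|A|\ge2}|A|\,\mathbb ET_A^2,\qquad \Delta^2=\sum_{|A|\ge2}\binom{|A|}2\mathbb ET_A^2 .$$

It remains to note that $2\le l\le l(l-1)$ for $l\ge2$. $\square$

### 2.2 An elementary inequality

Fix an interval $J=[a,a+\lambda]$ and a number $\delta>0$. Let $f$ be the function $x\mapsto x-a-\lambda/2$, cut off at the levels $\pm b$, where $b:=(\lambda+\delta)/2$:

$$f(x):=\max\{-b,\ \min\{x-a-\lambda/2,\ b\}\}.$$

**Lemma 2.2.** *For all real $x$, $y$ and $u$,*

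$$I\{x\in J\}\,|u|\min\{|u|,\delta\}\ \le\ 2u\big(f(x)-f(y)\big)+(x-y-u)^2. \tag{5}$$

*Proof of Lemma 2.2.* Put $v:=x-y$. As $f$ is non-decreasing and 1-Lipschitz, $f(x)-f(y)=\theta v$ for some $\theta\in[0,1]$; we take $\theta=1$ if $v=0$. The right side of (5) equals

$$2\theta uv+(u-v)^2=\theta(u^2+v^2)+(1-\theta)(u-v)^2\ \ge\ \theta(u^2+v^2)\ \ge\ 0 .$$

This settles the case $x\notin J$. Now let $x\in J$, so that $|f(x)|\le\lambda/2$. If $\theta=1$, then $\theta(u^2+v^2)\ge u^2$. If $\theta<1$, the cut-off must act at $y$, so $|f(y)|=b$. Then $\theta|v|=|f(x)-f(y)|\ge\delta/2$, and therefore $\theta(u^2+v^2)\ge2\theta|v|\,|u|\ge\delta|u|$. $\square$

The non-negativity of the right side of (5) is a form of the three-point inequality for co-coercive maps, familiar from convex optimization. We need the gain on $J$ as well.

### 2.3 Proof of Theorem 1.2

We may assume that $\beta$ and $\Delta^2$ are finite. Then every $T_A$ is square integrable, and hence so is $\mathbb T$. Dividing $\mathbb T$ by $s$ for (2), and by $\sigma$ for (3), we may assume that $s=1$ or $\sigma=1$, respectively. In both cases $0<s\le1$ and $\beta>0$.

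Take $J$ and $f$ as in Section 2.2, with $\delta:=\beta$, and let

$$p:=\mathbb P(\mathbb T\in J),\qquad V:=\sum_j|T_j|\min\{|T_j|,\beta\}.$$

Apply Lemma 2.2 with $x=\mathbb T$, $y=\mathbb E_j\mathbb T$ and $u=T_j$, so that $x-y-u=D_j\mathbb T-T_j$. Since $T_j$ is a centred function of $X_j$, and $\mathbb E_j\mathbb T$ depends only on the other observations, we have $\mathbb E\,T_jf(\mathbb E_j\mathbb T)=0$. Taking expectations and summing over $j$, we obtain

$$\mathbb E\,I\{\mathbb T\in J\}V\ \le\ 2\,\mathbb E\,\mathbb T_1f(\mathbb T)+\rho^2\ \le\ \lambda+\beta+\rho^2, \tag{6}$$

because $2|f|\le\lambda+\beta$ and $\mathbb E|\mathbb T_1|\le s\le1$.

The summands of $V$ are independent and bounded by $\beta|T_j|$. Moreover, $\min\{t,\beta\}\ge t-t^2/(4\beta)$ for all $t\ge0$. Thus

$$\operatorname{var}V\le\beta^2s^2\le\beta^2,\qquad \mathbb EV\ge s^2-\frac1{4\beta}\sum_j\mathbb E|T_j|^3=s^2-\frac14 .$$

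An indicator has variance at most $\frac14$, so the Cauchy–Schwarz inequality gives

$$\mathbb E\,I\{\mathbb T\in J\}V=p\,\mathbb EV+\operatorname{cov}\big(I\{\mathbb T\in J\},V\big)\ \ge\ p\,\big(s^2-\tfrac14\big)-\tfrac12\beta. \tag{7}$$

From (6), (7) and $p\le1$ we conclude that

$$\tfrac34\,p\ \le\ \lambda+\tfrac32\beta+\rho^2+(1-s^2).$$

The last term vanishes if $s=1$. If $\sigma=1$, it is at most $\frac12\rho^2$ by Lemma 2.1. Taking the supremum over $a$, we get

$$Q(\mathbb T,\lambda)\le\tfrac43\lambda+2\beta+\tfrac43\rho^2\quad\text{if }s=1,\qquad Q(\mathbb T,\lambda)\le\tfrac43\lambda+2\beta+2\rho^2\quad\text{if }\sigma=1 .$$

Since $\rho^2\le2\Delta^2$ by Lemma 2.1, all assertions follow. $\square$

### 2.4 Proof of Theorem 1.1

By symmetry, $\beta=\tilde\beta_3n^{-1/2}$ and $\Delta^2=\binom n2n^{-3}\tilde\Delta_2^2\le\frac12\tilde\Delta_2^2n^{-1}$. After substitution into the first inequalities of (2) and (3), the three coefficients add up to $14/3$ and $16/3$, respectively. Both are less than 6. $\square$

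## 3 Applications

### 3.1 Wilcoxon's rank-sum test

Theorem 1.2 supplies explicit constants in Theorem 3.1 of Alberink and Bentkus (1999). Let $Y_1,\dots,Y_m,Z_1,\dots,Z_k$ be i.i.d. with a continuous distribution function $F$, where $m,k\ge1$, and put $n:=m+k$. The sum of the ranks of the $Y_i$ in the pooled sample is, almost surely,

$$\mathbb T=\tfrac12m(m+1)+\sum_{i,j}I\{Y_i\ge Z_j\}.$$

**Corollary 3.1.** *In this setting $s^2=mkn/12$ and, for every $\lambda\ge0$,*

$$Q(\mathbb T/s,\lambda)\le\tfrac43\lambda+4\,(m^{-1}+k^{-1})^{1/2}.$$

*Proof of Corollary 3.1.* The linear terms are $k(F(Y_i)-\frac12)$ and $m(\frac12-F(Z_j))$. Each of the $mk$ pairs $(Y_i,Z_j)$ contributes a second order term of variance $\frac14-\frac2{12}=\frac1{12}$, and there are no other non-constant terms. Thus

$$s^2=\tfrac1{12}mkn,\qquad \beta=\tfrac1{32}mk(m^2+k^2),\qquad \Delta^2=\tfrac1{12}mk .$$

Let $r:=(m^{-1}+k^{-1})^{1/2}$, so that $r\ge2n^{-1/2}$. Since $m^2+k^2\le n^2$, we have $2\beta/s^3\le\frac32\sqrt3\,r$. Also $\Delta^2/s^2=1/n\le r/2$. Now use (2) and $\frac32\sqrt3+\frac43<4$. $\square$

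### 3.2 A thresholded sample mean

This example shows that the term with $\rho^2$ is close to best possible. Let the $X_j$ be standard normal and let $0<\varepsilon<1$. Put

$$W:=n^{-1/2}\sum_jX_j,\qquad g(w):=\max\{-\varepsilon,\min\{w,\varepsilon\}\},\qquad \mathbb T:=W-g(W).$$

Then $Q(\mathbb T/s,0)=q$, where $q:=\mathbb P(|W|\le\varepsilon)$.

Since $|g|\le\varepsilon$, orthogonality gives $s\ge1-\varepsilon$ and $\sigma^2-s^2\le\varepsilon^2$. Each $T_j$ is an odd, $n^{-1/2}$-Lipschitz function of $X_j$, so $\beta\le n^{-1/2}\,\mathbb E|X_1|^3\le2n^{-1/2}$.

To bound $\rho^2$ we use the inequality $\operatorname{var}h(X_1)\le\mathbb E\,h'(X_1)^2$, valid for Lipschitz $h$ (Chernoff (1981)). The statistics $\mathbb T$ and $-g(W)$ have the same Hoeffding terms of order at least 2. Applying the inequality in each variable, we find

$$\rho^2\le\sum_j\mathbb E\big(D_jg(W)\big)^2\le\mathbb E\,g'(W)^2=q .$$

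Now let $n\to\infty$ and then $\varepsilon\to0$. It follows that a general bound

$$Q(\mathbb T/s,0)\le c_1\beta/s^3+c_2\rho^2/s^2$$

with absolute constants requires $c_2\ge1$, whatever the value of $c_1$. Theorem 1.2 gives $c_2=\frac43$. Moreover, $q/\varepsilon^2\to\infty$, so no such bound holds with the variance $\sigma^2-s^2$ of the non-linear part in place of $\rho^2$.
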